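# Online Influencer Marketing with Several Seeds per Trial: Sharp Waiting Times on Disjoint Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

In online influencer marketing with persistence, a campaign seeds $L$ out of $K$ influencers at each trial, and every user counts only once. For $L=1$ and disjoint supports, Lagrée, Cappé, Cautis and Maniu bound the waiting time of their algorithm GT-UCB by the waiting time $\tau$ of an oracle, whose target is lower by a slack $\varepsilon$, plus a term logarithmic in $\tau$. We show that in the same model no policy has such a guarantee when $2\le L<K$. For fixed $K$ and $L$ and a fixed known target, the smallest lag behind the oracle that can be guaranteed with high probability is
$$
\Big(\frac{4}{\pi^2}+o(1)\Big)\,\frac{(L-1)(K-L)}{L(K-1)}\;\frac{\tau\log(1/\varepsilon)}{\log\tau},
$$
provided that $(\log\tau)^{\omega(1)}\le1/\varepsilon\le\tau^{o(1)}$ and that the mean spread sizes lie between $1$ and $\tau^{o(1)}$. The lower bound hides one slow influencer among fast ones by means of an explicit Blaschke product. It is matched by a policy that ranks influencers by a confidence bound on their remaining *time*. We also show that the proposed extension of GT-UCB to $L$ seeds can be slower than the oracle by a factor arbitrarily close to $2-1/L$.

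## 1 Introduction

An influencer who promotes the same product many times reaches fewer and fewer new users. A marketer must therefore keep deciding whom to ask next, often with no information besides the users activated so far. Lagrée, Cappé, Cautis and Maniu [7] formalized this as *online influencer marketing with persistence* (OIMP). Following Bubeck, Ernst and Garivier [1], they estimate each influencer's *remaining potential* with a Good-Turing statistic, and they select the influencer with the highest upper confidence bound.

Their performance measure is the *waiting time* $T(\alpha)$, the number of trials until every remaining potential has fallen to a fraction $\alpha$ of its initial value $\lambda_k$. For one seed per trial and disjoint supports, Theorem 2 of [7] states that, with probability at least $1-2K/\lambda^{\max}$,
$$
T_{\rm UCB}(\alpha)\le \tau^*+K\lambda^{\max}\log(4\tau^*+11K\lambda^{\max})+2K. \tag{1}
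$$
Here $\tau^*$ is the oracle's waiting time for the target $\alpha-13/\lambda^{\min}$.

OIMP is, however, posed with $L$ distinct seeds per trial. Section 3.3 of [7] proposes to select the $L$ largest indices, and the experiments there include $L=10$. No guarantee is given for this case. One might expect (1) to survive, if necessary with a better algorithm.

**Our contribution.** We show that it does not, and we determine what replaces it. An influencer can be seeded only once per trial, so one who needs $\tau$ selections must be seeded from the very beginning. The marketer must therefore predict *when* each potential will cross the target. Fix $2\le L<K$ and let
$$
c_{K,L}:=\frac{4}{\pi^2}\cdot\frac{(L-1)(K-L)}{L(K-1)} .
$$
For example, $c_{3,2}=1/\pi^2$. All our results assume disjoint supports and independent activations, as does the analysis in [7].

- Suppose that all $\lambda_k$ are of order $\lambda$, and that $1/\varepsilon$ lies between a large power of $\log(\lambda\tau)$ and a small power of $\tau$. Every policy has an instance on which, with probability at least $1/(2K)$, it lags by nearly $c_{K,L}\,\tau\log(1/\varepsilon)/\log(\lambda\tau)$ trials (Theorem 3). With the slack of (1) and $\tau$ a large fixed power of $\lambda$, this is a constant fraction of $\tau$.
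- A policy that knows $\alpha$ and $\varepsilon$ lags by at most about $c_{K,L}\,\tau\log(1/\varepsilon)/\log\tau$ plus a polynomial in $1/\varepsilon$, whenever all $\lambda_k\ge1$ (Theorem 2). The two bounds match in the range given in the abstract.
- For $1\le\lambda\le N$, the worst-case regret in expected spread after $N$ trials is $\Omega(\lambda N/\log N)$ (Corollary 1).
- The top-$L$ version of GT-UCB can take nearly $2-1/L$ times as long as the oracle (Proposition 1).

**Comparison with previous work.** The waiting-time bounds of [1, 7] concern one selection per trial. To our knowledge, no such bounds were known for several.

The closest statistical result is due to Polyanskiy and Wu [12]. From $n$ samples, the number of species seen in $S\ge 2n$ samples can be predicted with normalized error $n^{-n/S}$ up to logarithmic factors, and no better. This suggests that the length of an influencer's task becomes known after a fraction $\log(1/\varepsilon)/\log\tau$ of it. The correct fraction is $4/\pi^2$ times this. Accuracy $\varepsilon$ is needed only where the potential is nearly flat, and flatness itself helps extrapolation. Lemmas 2(b) and 3 quantify this effect from both sides.

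## 2 Setting

### 2.1 Background

Influencer $k\in[K]$ has a finite support $A_k$, and the supports are disjoint. Each selection of $k$ produces a *spread*, which contains every $u\in A_k$ independently with an unknown probability $p(u)\in[0,1]$. Spreads are independent. The remaining potential after $n$ selections is
$$
R_{k,n}:=\sum_{u\in A_k}p(u)\,\mathbf 1\{u\text{ is in none of the first $n$ spreads of }k\}.
$$
We write $\lambda_k:=R_{k,0}$ and assume $\lambda_k\ge1$.

### 2.2 Waiting time with several seeds

At each trial a policy, possibly randomized, selects $L$ distinct influencers and observes the spread of each. Let $n_k(t)$ be the number of selections of $k$ in the first $t$ trials.

**Definition 1 (Waiting time).** For $\alpha\in(0,1)$, let
$$
T_k^*(\alpha):=\min\{n:R_{k,n}\le\alpha\lambda_k\},\qquad T(\alpha):=\min\{t:\ n_k(t)\ge T^*_k(\alpha)\text{ for all }k\}.
$$
The oracle's waiting time is
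$$
T^*(\alpha):=\max\Big\{\max_kT_k^*(\alpha),\ \Big\lceil \tfrac1L\textstyle\sum_kT_k^*(\alpha)\Big\rceil\Big\}.
$$

By McNaughton's rule [8], $T^*(\alpha)$ is the best time achievable when all spreads are known in advance. Our upper bound holds against this strong oracle. Our lower bound holds already against a fixed schedule. As in (1), we compare $T(\alpha)$ with $T^*(\alpha-\varepsilon)$.

**Notation.** Throughout, $2\le L<K$ and $\alpha$ are fixed, and $\theta\in(0,1/10]$ is a tuning parameter. Constants $C$, the notation $O(\cdot)$, and the phrases "$\varepsilon$ small" and "$\ell$ large" depend only on $K,L,\alpha,\theta$.

Let $\mathcal M$ be the set of Laplace transforms $z\mapsto\int e^{-zx}\mu(dx)$, for $\operatorname{Re}z\ge0$, of positive measures on $[0,\infty)$ with mass at most $1$. Let $D_r:=\{z:|z-r|\le r\}$. A point $z\ne0$ lies in $D_r$ exactly when $\operatorname{Re}(1/z)\ge1/(2r)$. The standard facts that we use are stated in Appendix A.

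## 3 Algorithm

### 3.1 Remaining time and a Good-Turing polynomial

The *profile* of influencer $k$ is
$$
f_k(z):=\frac1{\lambda_k}\sum_{u\in A_k}p(u)e^{-zp(u)} .
$$
It belongs to $\mathcal M$, and $f_k(n)$ approximates $R_{k,n}/\lambda_k$. If $\Phi_j$ nodes appear exactly $j$ times in the first $n$ spreads of $k$, we set
$$
G_{k,n}(w):=\frac{\sum_{j\ge1}j\,\Phi_j\,w^{j-1}}{\sum_{j\ge1}j\,\Phi_j}\qquad(0/0:=0).
$$
The value $G_{k,n}(0)$ is the Good-Turing estimator of [7] divided by the mean observed spread size. The whole polynomial estimates $f_k(n(1-w))$.

### 3.2 Upper confidence bounds

Let
$$
\ell:=\log\frac2\varepsilon,\qquad n_0:=\lceil e^{5\ell/\theta}\rceil,\qquad \kappa:=\frac4{\pi^2}\,\frac{(1+\theta)^4}{(1-\theta)(1-2\theta)}\,\ell .
$$
For small $\varepsilon$ we have $1\le\kappa\le\ell$. For $n\ge n_0$, the confidence set $\mathcal C_{k,n}$ consists of all $\tilde f\in\mathcal M$ such that
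$$
\sup_{|w|\le1-\theta}\big|G_{k,i}(w)-\tilde f(i(1-w))\big|\le\tfrac12\, i^{\theta-1/2}\qquad\text{for all integers }i\in[n_0,n].
$$
Let $U_k(n)$ be the least integer $v\ge n_0$ such that $\tilde f(v)\le\alpha-\varepsilon/4$ for every $\tilde f\in\mathcal C_{k,n}$. Set $U_k(n)=\infty$ if there is no such integer or if $n<n_0$. Then $U_k$ is non-increasing.

We call $k$ *resolved* after $n$ selections if $n\ge n_0$ and $\kappa U_k(n)\le n\log n$. A resolved influencer stays resolved.

> **Algorithm 1.** At each trial, with current counts $n_k$:
> 1. Give $k$ the index $U_k(n_k)-n_k$ if it is resolved, and $+\infty$ otherwise.
> 2. Select the $L$ largest indices. Among infinite indices, prefer smaller counts.
> 3. Observe the spreads and update the confidence sets.

The algorithm needs neither the $\lambda_k$ nor the oracle's waiting time. We make no claim about its running time.

## 4 Analysis

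### 4.1 Confidence bounds for the remaining time

We omit the subscript $k$ when only one influencer is involved.

**Lemma 1.** For $n$ large in terms of $\theta$, with probability at least $1-2(n+1)e^{-n^\theta/3}$,
$$
\sup_{|w|\le1-\theta}|G_n(w)-f(n(1-w))|\le\tfrac12n^{\theta-1/2}.
$$

*Proof.* Let $\delta=n^{(\theta-1)/2}$. Each of $\Phi_1,\dots,\Phi_n$ and $\sum_jj\Phi_j$ is a sum of independent Bernoulli variables, with mean at most $\lambda n$. By Bernstein's inequality, all of them are within $\delta\lambda n$ of their means with the stated probability.

On this event, $(\lambda n)^{-1}\sum_jj\Phi_jw^{j-1}$ is within $\delta$ of $G_n(w)$, because $|G_n(w)|\le1$. It is also within $\delta/\theta^2$ of its mean, which is $\lambda^{-1}\sum_up(u)(1-p(u)\zeta)^{n-1}$ for $\zeta=1-w$. Both $|1-p\zeta|$ and $|e^{-p\zeta}|$ are at most $e^{-p\theta}$, so
$$
|(1-p\zeta)^{n-1}-e^{-np\zeta}|\le2np^2e^{-(n-2)p\theta}+2pe^{-(n-1)p\theta}\le C/n .
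$$
The total error is $O(\delta)=o(n^{\theta-1/2})$. ∎

The next lemma turns accuracy on a disc into accuracy at later times. Part (a) is the usual estimate in this area [9, 11, 12]. Part (b) allows a small relative error in time, and in return it gains the factor $4/\pi^2$.

**Lemma 2.** Let $f,\tilde f\in\mathcal M$ and $S,r,H>0$. Suppose that $\varphi:=\tilde f-f$ satisfies $|\varphi|\le e^{-H}$ on $D_r$.

(a) We have $|\varphi(S)|\le2\exp(-H\min\{1,2r/S\})$.

(b) If $\ell$ is large, $H\ge\ell/\theta$ and $Hr\ge\frac2{\pi^2}(1+\theta)^4\ell S$, then $\tilde f((1+\theta)S)\le f(S)+e^{-\ell}$.

*Proof.* For (a), we may assume $S>2r$. The function $\varphi(z)e^{2Hr/z}$ is bounded on the right half-plane minus $D_r$. Its modulus is at most $2$ on the imaginary axis and at most $1$ on $\partial D_r$. The maximum principle gives the claim.

For (b), decrease $r$ until $Hr=\frac2{\pi^2}(1+\theta)^4\ell S$. Then $r<S/4$. Suppose that the conclusion fails. We reach a contradiction in three steps.

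**(1) A vertical line on which $\varphi$ is controlled.** For $x\in[S,(1+\theta)S]$ we have $\tilde f(x)>f(S)+e^{-\ell}$, and therefore
$$
1\ge\varphi(x)>e^{-\ell}+f(S)-f(x)\ge e^{-\ell}.
$$
The mean value theorem for $\log\varphi$ gives $s\in[(1+\theta/2)S,(1+\theta)S]$ with $\varphi'(s)\ge-2\ell\varphi(s)/(\theta S)$. By convexity of $f$,
$$
|f'(s)|\le\frac{f(S)-f(s)}{s-S}\le\frac{2\varphi(s)}{\theta S},\qquad|\tilde f'(s)|=|f'(s)|-\varphi'(s)\le\frac{2(1+\ell)\varphi(s)}{\theta S}.
$$
Every $F\in\mathcal M$ satisfies $|F(s+iy)-F(s)|\le|y|\,|F'(s)|$. Hence
$$
|\varphi(s+iy)|\le C\ell\,\varphi(s)\,(1+|y|/s).\tag{2}
$$

**(2) Maximum principle in a strip.** On $\Omega:=\{0<\operatorname{Re}z<s\}\setminus D_r$, consider
$$
\Psi(z):=\frac{\varphi(z)}{\varphi(s)}\cdot\frac s{s+z}\cdot\exp\Big(-\ell\big(1-\tfrac zs\big)+\tfrac2\pi(1+\theta)\,\ell\cot\tfrac{\pi z}{2s}\Big).
$$
For $0\le u\le\pi/2$ and $u+iv\neq0$,
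$$
0\le\operatorname{Re}\cot(u+iv)=\frac{\sin u\cos u}{\sin^2u+\sinh^2v}\le\frac u{u^2+v^2}.
$$
The real part of the cotangent term in the exponent thus vanishes on both edges of the strip. Since $\operatorname{Re}(1/z)\le1/(2r)$ on $\overline\Omega\setminus\{0\}$, it is everywhere at most
$$
\frac2{\pi^2}(1+\theta)\frac{\ell s}r\le\frac H{(1+\theta)^2}\le(1-\theta)H .
$$
So $\Psi$ is bounded. Its modulus is at most $2$ on the left edge and at most $e^{\ell-\theta H}\le1$ on $\partial D_r$. By (2), it is at most $C\ell$ on the right edge. Hence $|\Psi|\le C\ell$ on $\Omega$.

**(3) A point at which $\Psi$ is large.** Let $x=(S+s)/2\in\Omega$ and $\xi=1-x/s\ge\theta/5$. We have $\tilde f(x)\ge\tilde f(s)$ and
$$
f(x)\le\tfrac12(f(S)+f(s))\le\tfrac12(\tilde f(s)+f(s)),
$$
so $\varphi(x)\ge\varphi(s)/2$. Also $\cot\frac{\pi x}{2s}=\tan\frac{\pi\xi}2\ge\frac{\pi\xi}2$. Thus $\Psi(x)\ge\frac14e^{\theta^2\ell/5}$, which exceeds $C\ell$ for large $\ell$. ∎

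We now define two deterministic lengths for each influencer:
$$
d_k^-:=\min\{n\ge n_0:f_k(n)\le\alpha-\varepsilon/4\},\qquad d_k:=\min\{n\ge n_0:f_k(n)\le\alpha-3\varepsilon/4\}.
$$

**Theorem 1.** For small $\varepsilon$, with probability at least $1-\varepsilon$, the following hold for all $k$ and all $n\ge n_0$:

(i) $T_k^*(\alpha)\le d_k^-\le d_k\le\max\{n_0,T_k^*(\alpha-\varepsilon)\}$;

(ii) $U_k(n)\ge d_k^-$;

(iii) $U_k(n)\le(1+2\theta)d_k$ if $n\log n\ge\kappa d_k$;

(iv) $U_k(n)\le d_k$ if $n\ge d_k/2$.

*Proof.* **(1) Remaining potential.** Since $0\le e^{-np}-(1-p)^n\le1/n$, the mean of $R_n/\lambda$ lies in $[f(n)-1/n,f(n)]$. Its variance is at most $\lambda^{-2}\sum_up(u)^2(1-p(u))^n\le1/n$. Apply Chebyshev's inequality at $n=d^-$ and, if $d>n_0$, at $n=d-1$. This gives (i) outside an event of probability $O(\varepsilon^{-2}/n_0)\le\varepsilon/2$.

**(2) Validity.** By Lemma 1 and a union bound, with probability at least $1-\varepsilon/2$ we have $f_k\in\mathcal C_{k,n}$ for all $k$ and all $n\ge n_0$. This gives (ii).

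**(3) Accuracy.** Let $n_0\le n\le d$ and $\tilde f\in\mathcal C_n$. Apply Lemma 2 to $f(\theta n+\cdot)$ and $\tilde f(\theta n+\cdot)$, with
$$
r=(1-\theta)n,\qquad H=(\tfrac12-\theta)\log n\ge2\ell/\theta,\qquad S=d-\theta n .
$$
If $n\log n\ge\kappa d$, part (b) gives $\tilde f((1+\theta)d)\le f(d)+\varepsilon/2\le\alpha-\varepsilon/4$. This proves (iii), since $\theta d\ge1$. If $n\ge d/2$, part (a) gives $\tilde f(d)\le f(d)+2e^{-H/2}\le\alpha-\varepsilon/4$, which proves (iv). For $n>d$, both claims follow from $U(n)\le U(d)\le d$. ∎

### 4.2 Theoretical guarantees

**Theorem 2 (Waiting time).** Fix $2\le L<K$ and $\alpha,\eta\in(0,1)$. There are $\theta,\varepsilon_0,\Gamma>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $\tau^*:=T^*(\alpha-\varepsilon)$. On every instance with disjoint supports and all $\lambda_k\ge1$, Algorithm 1 satisfies, with probability at least $1-\varepsilon$,
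$$
T(\alpha)\le\tau^*+(1+\eta)\,c_{K,L}\,\frac{\tau^*\log(1/\varepsilon)}{\log(\tau^*+2)}+\varepsilon^{-\Gamma}.
$$

The proof is a deterministic scheduling argument on the event of Theorem 1, and it is given in Appendix B. The main term counts the trials that the slowest influencer loses while the $K-L$ fastest are being resolved.

## 5 Lower bound

**Theorem 3 (Lower bound).** Fix $2\le L<K$ and $\alpha,\eta\in(0,1)$. There are $\varepsilon_0,\Gamma>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, let $\lambda\ge1$, and let $\tau$ be an integer with
$$
(\log\lambda\tau)^\Gamma\le1/\varepsilon\le\tau^{1/\Gamma}.
$$
Consider any policy, even one that knows $\alpha,\varepsilon,\lambda,\tau$ and the supports. There is an instance with disjoint supports and all $\lambda_k\in[\lambda,2\lambda]$ on which, with probability at least $1/(2K)$,
$$
T^*(\alpha-\varepsilon)\le\tau\qquad\text{and}\qquad T(\alpha)\ge\tau+(1-\eta)\,c_{K,L}\,\frac{\tau\log(1/\varepsilon)}{\log(\lambda\tau)} .
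$$

To compare with (1), take $\varepsilon=13/\lambda$, so that $T^*(\alpha-13/\lambda^{\min})\le T^*(\alpha-\varepsilon)$. Take $\tau=\lceil\lambda^b\rceil$ for a fixed $b\ge\max\{\Gamma,2\}$ and let $\lambda\to\infty$. The lag is then a constant fraction of $\tau$, whereas (1) would allow only $O(\lambda\log\lambda)$.

When $\lambda\le\tau^{o(1)}$ and $(\log\tau)^{\omega(1)}\le1/\varepsilon\le\tau^{o(1)}$, Theorems 2 and 3 eventually apply for every $\eta$. Together they give the formula in the abstract.

### 5.1 Two influencers that look alike

We need a Laplace transform that is extremely small near $0$ and nearly constant after time $1$. The function $e^{-a/z}$, familiar from [11, 12], has the first property but approaches its limit slowly. Our construction places zeros on the line $\operatorname{Re}z=1$ to obtain the second property as well.

**Lemma 3.** Let $\ell$ be large and $a:=4\ell/\pi^2$. There is a real signed measure $\sigma$ on $[1,\infty)$, with total mass $\Delta:=\sigma([1,\infty))$, such that:

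(i) $\int x^{1/4}\,|\sigma|(dx)\le\ell^{-1/8}$;

(ii) $\Delta\ge e^{-\ell-2\sqrt\ell}$;

(iii) $\int e^{-(1+\theta)x}\,|\sigma|(dx)\le\Delta/8$;

(iv) $\varphi(z):=\int(1-e^{-zx})\,\sigma(dx)$ satisfies $|\varphi'(z)|\le|e^{-a/z}|$ for $\operatorname{Re}z>0$.

*Proof.* **(1) A density of zeros.** Let
$$
\rho(y):=\frac\ell{2\pi}\tanh^2\frac{\pi y}2,\qquad Q(y):=\frac12\log\Big(1+\frac4{y^2}\Big).
$$
The Fourier transforms of $Q$ and of $\operatorname{sech}^2(\pi y/2)$ are $\pi(1-e^{-2|\xi|})/|\xi|$ and $4\xi/(\pi\sinh\xi)$. Their product is $8e^{-|\xi|}$, which is the transform of $8/(\pi(1+y^2))$. Since $\int Q=2\pi$ and $\tanh^2=1-\operatorname{sech}^2$, we obtain
$$
(Q*\rho)(v)=\ell-\frac a{1+v^2}=\ell-\operatorname{Re}\frac a{1+iv}.\tag{3}
$$

**(2) The Blaschke product.** For $j\in\mathbb Z$ define $y_j$ by $\int_0^{y_j}\rho=j$, and set
$$
B(z):=\prod_{j\ge1}\frac{(z-1)^2+y_j^2}{(z+1)^2+y_j^2}.
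$$
As $y_j\ge2\pi j/\ell$ for $j\ge1$, the product converges locally uniformly on $\operatorname{Re}z\ge0$, where $|B|\le1$. It is nonnegative on $[0,\infty)$, and $B(x)\ge B(1)$ for $x\in[0,1]$. Moreover
$$
-\log|B(1+iv)|=\sum_{j\ne0}Q(v-y_j).
$$

We compare this sum with (3). Each cell $[y_j,y_{j+1}]$ has $\rho$-mass $1$, and $Q$ decreases in $|y|$. For $v=0$, each term is at most the integral of $Q\rho$ over the adjacent cell on the side of the origin. Hence
$$
B(1)\ge e^{a-\ell}.\tag{4}
$$

For general $v$, the integral of $Q(v-\cdot)\rho$ over a cell not containing $v$ is at most $Q(v-y_j)$, where $y_j$ is the endpoint nearest to $v$. Distinct cells have distinct nearest endpoints. At most three cells contain $v$ or have nearest endpoint $y_0$. Together these contribute at most
$$
3Q(1/\ell)+\frac\ell{2\pi}\int_{|y|\le1/\ell}Q=O(\log\ell).
$$
So the sum is at least $(Q*\rho)(v)-C\log\ell$, and (3) gives
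$$
|e^{-a/z}B(z)|\le\ell^Ce^{-\ell}\qquad\text{for }\operatorname{Re}z=1.\tag{5}
$$

**(3) The measure.** Let $g(z):=e^{-a/z}B(z)/(1+z)$. By the Paley–Wiener theorem, $g(z)=\int_0^\infty e^{-zv}h(v)\,dv$ for a real function $h$ with $\|h\|_2^2\le1/2$. By (5), also $\|e^{-v}h(v)\|_2\le\ell^Ce^{-\ell}$. Define
$$
\sigma(dx):=x^{-1}h(x-\sqrt\ell)\,\mathbf 1\{x\ge\sqrt\ell\}\,dx .
$$
The Cauchy–Schwarz inequality gives (i). We have $\varphi'(z)=e^{-\sqrt\ell z}g(z)$, which gives (iv). Since $g\ge0$ on $(0,\infty)$, inequality (4) yields
$$
\Delta=\int_0^\infty\varphi'(x)\,dx\ge\int_{1-1/\ell}^1\varphi'(x)\,dx\ge\frac{e^{-\ell-\sqrt\ell}}{2e\ell},\tag{6}
$$
and (ii) follows. By Cauchy–Schwarz again, the integral in (iii) is at most $\ell^Ce^{-\ell-(1+\theta)\sqrt\ell}$. For large $\ell$, this is at most $\Delta/8$ by (6). ∎

**Lemma 4.** Let $\varepsilon$ be small, let $\lambda\ge1$, and let $\tau\ge\varepsilon^{-2/\theta}$ be an integer. Put
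$$
n_1:=\Big\lfloor\frac{(L-1)\tau}{K-1}\Big\rfloor,\qquad m:=\Big\lfloor(1-3\theta)\frac4{\pi^2}\,\frac{n_1\log(1/\varepsilon)}{\log(\lambda\tau)}\Big\rfloor .
$$
There are two distributions, called *fast* and *slow*, for the activation probabilities of an influencer $k$ on a common finite support, with the following properties. Probabilities and expectations include the draw of the influencer.

(a) With probability at least $1-\varepsilon$, a fast influencer has $\lambda_k\in[\lambda,2\lambda]$ and $T_k^*(\alpha-\varepsilon)\le n_1$.

(b) With probability at least $1-\varepsilon$, a slow influencer has $\lambda_k\in[\lambda,2\lambda]$ and $(1-\varepsilon^{\theta/3})\tau\le T_k^*(\alpha)\le T_k^*(\alpha-\varepsilon)\le\tau$.

(c) $\mathbb E_{\rm slow}R_\tau-\mathbb E_{\rm fast}R_{n_1}\ge\varepsilon\lambda$.

(d) The two laws of the first $m$ spreads are within $3\sqrt\varepsilon$ in total variation.

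*Proof.* In this proof we take $\ell:=(1-\theta)\log(1/\varepsilon)$, with $a,\sigma,\Delta,\varphi$ from Lemma 3. Then $\varepsilon^{1-\theta/2}\le\Delta\le\ell^{-1/8}$. We measure time in units of $s:=n_1/(1+\theta)$ spreads, and we set $M:=\tau/s>1+\theta$.

**(1) Profiles.** Let $\nu$ be the probability measure with density $2\ell/x^2$ on $[2\ell,\infty)$. For $c_0\in[\alpha/2,\alpha]$, put $b_0:=1-c_0-\sigma^+([1,\infty))\ge(1-\alpha)/2$. Then
$$
c_0\delta_0+\sigma^++b_0\nu\qquad\text{and}\qquad(c_0+\Delta)\delta_0+\sigma^-+b_0\nu
$$
are probability measures. Translate both by $x_0:=\Delta/(4M)$, and call the results $\mu_0$ (fast) and $\mu_1$ (slow). Their Laplace transforms satisfy $F_1(z)-F_0(z)=e^{-x_0z}\varphi(z)$.

For real $z\ge1+\theta$, the non-atomic part contributes at most $\Delta/8+e^{-2\ell}\le\Delta/4$ to $F_i(z)$. Hence
$$
F_0(1+\theta)\le c_0+\Delta/4,\qquad c_0+3\Delta/4\le F_1(M)\le c_0+5\Delta/4 .
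$$
By continuity we can choose $c_0$ so that
$$
F_1(\tau/s)=\alpha-2\varepsilon,\qquad\text{and then}\qquad F_0(n_1/s)\le\alpha-2\varepsilon-\Delta/2.\tag{7}
$$
Let $n':=\lfloor(1-\varepsilon^{\theta/3})\tau\rfloor$. Since $\mu_1$ is supported on $[x_0,\infty)$,
$$
F_1(n'/s)\ge e^{x_0(M-n'/s)}F_1(M)\ge(1+\Delta\varepsilon^{\theta/3}/4)(\alpha-2\varepsilon)\ge\alpha+2\varepsilon.\tag{8}
$$

**(2) Influencers.** Let $\Lambda:=3\lambda s/2$, and take an integer $V\ge\max\{2\Lambda/x_0,\Lambda^2/\varepsilon\}$. Give each of $V$ nodes an independent rate $x$. Its law is $\frac\Lambda V\frac{\mu_i(dx)}x$ on $(0,\infty)$, and the remaining mass, which is at least $1/2$, sits at $0$. The node's activation probability is $p=1-e^{-x/s}$.

By Lemma 3(i), and because $\tau\ge\varepsilon^{-20}$,
$$
\zeta:=\max_i\int\min\{1,x/s\}\,\mu_i(dx)\le s^{-1/4}\max_i\int x^{1/4}\mu_i(dx)\le\ell s^{-1/4}\le\varepsilon^4 .
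$$
We have $1-\min\{1,y\}\le(1-e^{-y})/y\le1$ for $y>0$. So, for every $n\ge0$,
$$
F_i(n/s)-\zeta\le\frac{\mathbb ER_n}{3\lambda/2}\le F_i(n/s),\qquad\operatorname{Var}R_n\le V\,\mathbb Ep^2\le\tfrac32\lambda\zeta.\tag{9}
$$
With (7), this proves (c).

By Chebyshev's inequality, $R_n/(3\lambda/2)$ is within $\varepsilon/4$ of $F_i(n/s)$ for all $n\in\{0,n_1,n',\tau\}$, except with probability $O(\varepsilon^2)$. On this event $\lambda_k=R_0\in[\lambda,2\lambda]$, and $R_n/\lambda_k$ is within $\varepsilon$ of $F_i(n/s)$ for these $n$. Now (7) and (8) give (a) and (b).

**(3) Indistinguishability.** Let $r:=a/((1+\theta)\log(\lambda\tau))$. Then $m\le rs$ and $r\le1/40$. Attach a Poisson process of rate $x$ to each node, and place the node in spread $n$ if its process has a point in $((n-1)/s,n/s]$. This generates spreads with the correct law. Given the number of points of each node in $[0,r]$, the first $m$ spreads have the same law in both cases. It therefore suffices to compare these counts.

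A node has count $j+1$ with probability $\frac{\Lambda r}V\frac{q_{i,j}}{j+1}$, where
$$
q_{i,j}:=\int e^{-rx}\frac{(rx)^j}{j!}\,\mu_i(dx),\qquad\sum_{j\ge0}(q_{1,j}-q_{0,j})w^j=(F_1-F_0)(r(1-w)).
$$
By Lemma 3(iv) and $\varphi(0)=0$, this series and its derivative are bounded by $e^{-a/(2r)}$ for $|w|<1$. Parseval's identity gives
$$
\sum_j(j+1)^2(q_{1,j}-q_{0,j})^2\le4e^{-a/r}=4(\lambda\tau)^{-1-\theta}.\tag{10}
$$
The common component $b_0\nu$ bounds $q_{i,j}$ from below. With $Y:=r(2\ell+x_0)\le\ell/3$, Jensen's inequality gives
$$
q_{i,j}\ge2\ell b_0r\,e^{-Y}\int_0^\infty\frac{e^{-v}v^j}{j!}\,\frac{dv}{(Y+v)^2}\ge\frac{re^{-Y}}{(Y+j+1)^2}\ge\frac{re^{-3Y}}{(j+1)^2}\ge\frac{r\varepsilon}{(j+1)^2}.
$$

We now add the squared Hellinger distances of the $V$ nodes. By (10), the positive counts contribute at most
$$
\Lambda r\sum_j\frac{(q_{1,j}-q_{0,j})^2}{(j+1)\,q_{0,j}}\le\frac{4\Lambda}\varepsilon(\lambda\tau)^{-1-\theta}\le6\varepsilon .
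$$
The two probabilities of a zero count are at least $1/2$ and differ by at most $\Lambda/V$. Zero counts thus contribute at most $\Lambda^2/V\le\varepsilon$. The total variation distance is at most $\sqrt{7\varepsilon}$. ∎

### 5.2 Proof of Theorem 3

Take $\theta=\eta/10$ and $\Gamma=3/\theta$, and apply Lemma 4. We may assume that the policy never stops. Under $\mathbb P_0$, all $K$ influencers are drawn independently from the fast distribution. Under $\mathbb P_j$, influencer $j$ is slow instead.

Let $t_1:=\lceil Km/L\rceil-1$ and $E_j:=\{n_j(t_1)<m\}$. Since $Lt_1<Km$, at least one $E_j$ occurs. Fix $j$ with $\mathbb P_0(E_j)\ge1/K$. The event $E_j$ is determined by the first $m$ spreads of $j$, the spreads of the other influencers, and the policy's own randomness. Lemma 4(d) therefore gives
$$
\mathbb P_j(E_j)\ge1/K-3\sqrt\varepsilon.\tag{11}
$$
For small $\varepsilon$, with $\mathbb P_j$-probability at least $1/(2K)$, the event $E_j$ holds together with the events of Lemma 4(a, b) for all influencers. Assume that this is the case.

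Consider the fixed schedule that selects $j$ at every trial and cycles through the other influencers in the remaining $L-1$ slots. In $\tau$ trials it selects each fast influencer $n_1$ or $n_1+1$ times. Hence $T^*(\alpha-\varepsilon)\le\tau$.

The policy skips $j$ in at least $t_1-(m-1)\ge m(K-L)/L$ of the first $t_1$ trials. At time $t_1$ it has not finished with $j$, because $m\le\tau/40$. So
$$
T(\alpha)\ge(1-\varepsilon^{\theta/3})\tau+\frac{K-L}L\,m\ge\tau+(1-3\theta)\,c_{K,L}\frac{\tau\log(1/\varepsilon)}{\log(\lambda\tau)}-\varepsilon^{\theta/3}\tau-C .
$$
By the hypothesis on $\varepsilon$, the last two terms are $O(\tau/\log(\lambda\tau))$. For small $\varepsilon$ they are absorbed by replacing $3\theta$ with $\eta$.

Finally, by averaging, some fixed choice of activation probabilities gives the same event a probability of at least $1/(2K)$. This choice necessarily has all $\lambda_k\in[\lambda,2\lambda]$. ∎

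### 5.3 Consequences for the spread and for GT-UCB

The same example bounds the regret for the original OIMP objective, the expected number of distinct nodes activated in $N$ trials.

**Corollary 1.** Fix $2\le L<K$. There is $c>0$ such that the following holds for all large $N$ and all $1\le\lambda\le N$. For every policy there is an instance, with disjoint supports and all $\lambda_k\in[\lambda,2\lambda]$, on which some fixed schedule has an expected spread larger by at least $c\lambda N/\log N$.

*Proof.* Apply Lemma 4 with $\tau=N$, $\alpha=1/2$, $\theta=1/10$ and a small constant $\varepsilon$. Take $j$, $\mathbb P_j$ and the fixed schedule from Section 5.2, and let $Z:=N-n_j(N)$. Since $t_1\le N$, (11) gives $\mathbb E_jZ=\Omega(N/\log N)$.

Under $\mathbb P_j$, the number of nodes reached by the first $n$ spreads of an influencer is binomial, with mean at most $3\lambda n/2$. By Bernstein's inequality, its largest deviation from its mean over $n\le N$ has expectation $O(\sqrt{\lambda N\log N})$. Up to this error, we may replace these numbers by their means. The means are concave in $n$, with increments $\mathbb ER_n$.

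Compared with the fixed schedule, the policy then loses at least $Z\,\mathbb E_{\rm slow}R_N$ on $j$ and gains at most $Z\,\mathbb E_{\rm fast}R_{n_1}$ on the others. By Lemma 4(c), its regret averaged over instances is at least
$$
\varepsilon\lambda\,\mathbb E_jZ-O(\sqrt{\lambda N\log N})=\Omega(\lambda N/\log N).
$$
By (9), some $\lambda_k$ lies outside $[\lambda,2\lambda]$ with probability $O(\zeta)=O(N^{-1/4})$. The regret never exceeds $N\sum_k\lambda_k$. By Cauchy–Schwarz, such instances contribute only $O(\lambda N^{7/8})$ to the average. ∎

For comparison, in the model of [1], with disjoint supports and one draw per trial, the regret is $O(\sqrt{KN\log N})$.

Ranking influencers by their current potential can be much worse than Theorem 2. The following is proved in Appendix C.

**Proposition 1.** Fix $2\le L<K$ and $\alpha,\eta\in(0,1)$. There are an integer $\lambda$ and instances indexed by $\tau$, with disjoint supports and all $\lambda_k=\lambda$, such that with probability tending to $1$ as $\tau\to\infty$,
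$$
T^*(\alpha-13/\lambda)\le(1+\eta)\tau\qquad\text{and}\qquad T_{\rm UCB}(\alpha)\ge(2-1/L-\eta)\tau .
$$
Here $T_{\rm UCB}$ is the waiting time of the top-$L$ version of GT-UCB.

## 6 Other related work

Predicting future discoveries goes back to Good and Toulmin [4]. Orlitsky, Suresh and Wu [10] showed that one can extrapolate by a logarithmic factor and no further, and they also treated Bernoulli product samples. Raghunathan, Valiant and Zou [13] extended the prediction to several populations and used it to allocate a second batch of samples. The complex-analytic approach comes from Moitra and Saks [9], Polyanskiy, Suresh and Wu [11], and Polyanskiy and Wu [12]. From this line of work we take the generating functions, the comparison on a tangent disc, and the use of two priors.

Definition 1 is a preemptive makespan problem on $L$ machines. The factor $2-1/L$ is Graham's [5], and Shmoys, Wein and Williamson [14] showed that it is optimal when job lengths are unknown. Hiding one long job among short ones is the classical adversary for that problem; see also Chen and Tan [2].

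In the model of Yingchareonthawornchai and Torng [15], studied further by Gupta et al. [6], a job's length is revealed after a given fraction of it has been processed. Cosson et al. [3] study makespan when the length is revealed at a random point. In these works the revelation is part of the model. Here it has to be obtained from the spreads, and the main task is to find the right fraction.

## 7 Conclusion

With two or more seeds per trial, the logarithmic lag of (1) is unattainable, even with disjoint supports, independent activations and full attribution. For fixed $K$ and $L$, a known target, and the stated range of $\varepsilon$ and $\lambda$, we determined the optimal lag together with its leading constant. We have not determined the exact constant when $1/\varepsilon$ or $\lambda$ is a fixed power of $\tau$. The best guarantee for policies that, like GT-UCB, do not know $\alpha$ also remains open.

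## A Useful facts

**Bernstein's inequality.** Let $X$ be a sum of independent Bernoulli variables with $\mathbb EX\le v$. Then $\mathbb P(|X-\mathbb EX|\ge x)\le2\exp(-x^2/(2v+2x/3))$.

**Maximum principle.** Let $F$ be bounded and analytic on one of the domains used in Lemma 2, and continuous up to the boundary except possibly at $0$ and $\infty$. Then $|F|$ is at most its supremum over the rest of the boundary.

**Paley–Wiener theorem.** Let $g$ be analytic on $\operatorname{Re}z>0$ with $|g(z)|\le1/|1+z|$. Then $g$ is the Laplace transform of a unique $h\in L^2(0,\infty)$, and for $x>0$,
$$
\int_0^\infty e^{-2xv}|h(v)|^2dv=\frac1{2\pi}\int_{\mathbb R}|g(x+iy)|^2dy .
$$

**Hellinger distance.** The quantity $\sum(\sqrt P-\sqrt{P'})^2$ is subadditive over independent coordinates. It is at least the square of the total variation distance between $P$ and $P'$.

## B Analysis of the waiting time of Algorithm 1

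We prove Theorem 2. Take $\theta\le\min\{1/10,1/(4L)\}$ and work on the event of Theorem 1. Let
$$
W:=\sum_kd_k,\qquad\tau:=\max\{\max_kd_k,\ W/L\},\qquad\beta:=\frac{(1+2\theta)\kappa}{(1-\theta)\log\tau}\le1 .
$$
Let $m_k$ be the number of selections after which $k$ becomes resolved.

**(1) Three observations.** First, if $k$ is unresolved after $n\ge n_0$ selections, Theorem 1(iii) implies
$$
n\log n<(1+2\theta)\kappa d_k,\qquad\text{and hence}\qquad n\le\theta d_k.\tag{12}
$$
It follows that
$$
m_k\le d_k\qquad\text{and}\qquad m_k\le\beta d_k+\tau^{1-\theta}+n_0+1.\tag{13}
$$

Second, if $k$ is resolved after $n$ selections, then
$$
U_k(n)-n\le(1+4\theta)(d_k-n)_+.\tag{14}
$$
For $n\ge d_k/2$, this follows from Theorem 1(iv). For $n<d_k/2$, it follows from $U_k(n)\le(1+2\theta)d_k$. That inequality is Theorem 1(iii) if $n\log n\ge\kappa d_k$, and otherwise $U_k(n)\le n\log n/\kappa<d_k$. By (13) and (14), an influencer with a positive index has been selected fewer than $d_k$ times.

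Third, indices never increase. Moreover, the influencers that are unresolved before a trial have counts within one of each other, both before and after that trial. This follows by induction from the tie-breaking rule.

**(2) The last influencer to finish.** By Theorem 1(ii), an influencer with fewer than $d_k^-$ selections has a positive index. Influencers with positive indices can be selected only finitely often, so all counts eventually reach $d_k^-$. Let $k$ be the last to do so, at trial $T_0$. Then $T(\alpha)\le T_0$ by Theorem 1(i).

If $k$ is never skipped before $T_0$, then $T_0\le\tau$. Otherwise, let $t+1$ be the last trial before $T_0$ at which it is skipped. Write $n_j=n_j(t)$ and $J:=d_k^--n_k>0$, so that $T_0=t+1+J$.

*Case 1: $k$ is unresolved at time $t$.* More than $L$ influencers have then been unresolved throughout, so only unresolved influencers have been selected. Hence $n_j\le m_j$ and $n_j\le n_k+1$ for all $j$.

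Let $I$ consist of the $K-L$ influencers other than $k$ with the smallest $d_j$. Then
$$
Lt=\sum_jn_j\le L(n_k+1)+\sum_{j\in I}m_j,\qquad\sum_{j\in I}d_j\le\frac{K-L}{K-1}(W-d_k).
$$
By (13),
$$
T_0\le d_k+\beta\,\frac{K-L}{L(K-1)}\,(W-d_k)+C(\tau^{1-\theta}+n_0).
$$
The right side increases with $d_k\le\tau$ and with $W\le L\tau$. Therefore
$$
T_0\le\tau+\beta\,\frac{(L-1)(K-L)}{L(K-1)}\,\tau+C(\tau^{1-\theta}+n_0).\tag{15}
$$

*Case 2: $k$ is resolved at time $t$.* Its index is at least $J$, and so are the indices of the $L$ influencers selected at trial $t+1$. As indices never increase, only influencers with positive indices have been selected so far. Hence $n_j\le d_j$ for all $j$. We claim that every $j$ selected at trial $t+1$ satisfies
$$
d_j-n_j\ge(1-4\theta)J-n_0^2.\tag{16}
$$

If $j$ is resolved, this follows from (14). If not, the third observation gives $m_k\le n_j+1$, and so
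$$
J\le U_k(m_k)\le(n_j+1)\log(n_j+1)/\kappa .
$$
When $n_j<n_0$, this gives $J\le n_0^2$, and (16) holds. When $n_j\ge n_0$, (12) gives $J\le(1+3\theta)d_j$ and $d_j-n_j\ge(1-\theta)d_j$, and (16) holds again.

Add (16) over the $L$ selected influencers, and use $d_k-n_k\ge J$ and $4\theta L\le1$. This gives
$$
W-Lt=\sum_j(d_j-n_j)\ge LJ-Ln_0^2 .
$$
Thus $T_0\le\tau+n_0^2+1$.

**(3) Conclusion.** We have $\beta\log\tau\le(1+20\theta)\frac4{\pi^2}\ell$. Since $\tau\ge n_0$, we also have $C\tau^{1-\theta}\le\tau/\log\tau$ for small $\varepsilon$. Take $\theta\le\eta/40$, and then $\varepsilon$ small. In all cases,
$$
T(\alpha)\le\tau+(1+\eta)\,c_{K,L}\frac{\tau\log(1/\varepsilon)}{\log\tau}+Cn_0^2 .
$$
Theorem 1(i) gives $\tau\le\tau^*+Kn_0$, and so $\tau/\log\tau\le\tau^*/\log(\tau^*+2)+Kn_0$. The theorem follows with $\Gamma=11/\theta$. ∎

## C The top-$L$ version of GT-UCB

We prove Proposition 1. After at most $K$ initial trials in which every influencer is selected, the algorithm selects at trial $t$ the $L$ largest values of
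$$
\hat R+(1+\sqrt2)\sqrt{\frac{\hat\lambda\log(4t)}n}+\frac{\log(4t)}{3n}.
$$
Here $n$ is the influencer's count, $\hat R=\Phi_1/n$, and $\hat\lambda$ is its mean observed spread size.

**(1) The instance.** Fix a rational $\alpha'\in(\alpha,1)$ close to $\alpha$, and then a large integer $\lambda$ such that $\alpha'\lambda$ is an integer. Let
$$
s_0:=\Big\lceil\frac{(L-1)\tau}{(K-1)\log(1/\alpha)}\Big\rceil,\qquad s_1:=\Big\lceil\frac\tau{\log(\alpha'/\alpha)}\Big\rceil .
$$
Each of $K-1$ fast influencers has $\lambda s_0$ nodes of probability $1/s_0$. One slow influencer has $(1-\alpha')\lambda$ nodes of probability $1$ and $\alpha'\lambda s_1$ nodes of probability $1/s_1$.

Put $F(n)=e^{-n/s_0}$ for a fast influencer and $F(n)=\alpha'e^{-n/s_1}$ for the slow one. As $\tau\to\infty$, both $R_n/\lambda$ and $\hat R/\lambda$ have mean $F(n)+o(1)$, uniformly in $n\ge2$. All statements below hold with probability tending to $1$.

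By Chebyshev's inequality, as in Theorem 1, the slow influencer needs $(1-o(1))\tau$ selections to reach $\alpha$. Likewise $T^*(\alpha-13/\lambda)\le(1+\eta)\tau$, if $\lambda$ was chosen large enough.

**(2) The indices.** Fix a small $\delta>0$ and consider trials $t\in[\delta\tau,2\tau]$. If $n<\log\tau/(4\lambda)$, the last term of the index exceeds $\lambda$. For larger $n$, Bernstein's inequality and a union bound show that $\hat R=\lambda(F(n)+o(1))$ and $\hat\lambda\le2\lambda$, uniformly in $n$. So every index is at least $\lambda(F(n)-o(1))$, and it equals $\lambda(F(n)+o(1))$ when $n\ge\delta\tau$.

A fast influencer that leads another fast one by at least $\delta\tau$ selections therefore has the smaller index, and its lead cannot grow. Up to time $2\tau$, the counts of the fast influencers differ by at most $\delta\tau+1$.

**(3) The delay.** Let $t\le2\tau$ be the first trial at which the slow influencer is selected while its count is at least $\delta\tau$. If there is no such trial, then $T_{\rm UCB}(\alpha)>2\tau$ and we are done.

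Since $K-1\ge L$, some fast influencer is skipped at trial $t$. Its count $n$ satisfies $e^{-n/s_0}\le\alpha'+o(1)$. All fast counts are thus at least $s_0\log(1/\alpha')-2\delta\tau$, and
$$
t\ge\Big(1-\frac1L\Big)\frac{\log(1/\alpha')}{\log(1/\alpha)}\,\tau-2K\delta\tau .
$$
The slow influencer still needs $(1-\delta-o(1))\tau$ further trials. Taking $\alpha'-\alpha$ and $\delta$ small enough completes the proof. ∎
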